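# An efficient approximation scheme for generalized assignment with ordered bins, nearly optimal under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiple knapsack problem when the size and the profit of an item may depend on the bin. We keep one assumption: the bins can be ranked so that, in a better bin, every item uses no larger a share of the capacity and earns no less. For these instances we give an efficient polynomial time approximation scheme with running time $2^{O(\epsilon^{-2}\log^3(1/\epsilon))}+\mathrm{poly}(|I|)$. Under the Exponential Time Hypothesis (ETH), the power $\epsilon^{-2}$ cannot be lowered to $\epsilon^{-2+\eta}$ for any fixed $\eta>0$, even with unit profits. For the ordinary multiple knapsack problem the corresponding power is $\epsilon^{-1}$. The same squaring occurs in the number of copies of the best bin that makes a fully polynomial scheme possible: $O(\epsilon^{-2}\log^2(1/\epsilon))$ copies suffice, and $\epsilon^{-2+\eta}$ copies do not, unless P = NP.

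## 1 Introduction

An instance $I$ of the generalized assignment problem (GAP) has $n$ items and $m$ bins. Bin $j$ has capacity $c_j>0$, and in this bin item $i$ has size $s_{ij}>0$ and profit $p_{ij}\ge0$. All numbers are rational. We look for a packing of some of the items that respects the capacities and has maximum profit $OPT(I)$. We say that the bins are *ordered* if every item $i$ satisfies
$$\frac{s_{i1}}{c_1}\le\frac{s_{i2}}{c_2}\le\dots\le\frac{s_{im}}{c_m}\qquad\text{and}\qquad p_{i1}\ge p_{i2}\ge\dots\ge p_{im}.$$
Two bins may disagree about which of two items is larger or more profitable.

The multiple knapsack problem (MKP), where sizes and profits do not depend on the bin, is the basic example. Others are machines of successive generations that speed up different jobs by different factors, equal bins with a hierarchy of access rights, and equal working periods in which each job loses value at its own rate.

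A polynomial time approximation scheme (PTAS) finds a packing of profit at least $(1-\epsilon)OPT(I)$ in polynomial time for each fixed $\epsilon$. It is *efficient* (an EPTAS) if the degree of the polynomial does not depend on $\epsilon$. Throughout, $\epsilon\le1/2$, logarithms are binary, and $|I|$ is the encoding length.

**Results.** Chekuri and Khanna [2] gave a PTAS for MKP. Jansen [13] gave an EPTAS with running time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+\mathrm{poly}(|I|)$, and ETH excludes time $2^{o(1/\epsilon)}\mathrm{poly}(|I|)$ [15]. Jansen also obtained time $\mathrm{poly}(|I|,1/\epsilon)$ when the largest bin has $\Theta(\epsilon^{-1}\log^2(1/\epsilon))$ copies.

His algorithm cuts the sorted bins into blocks, rounds the items separately in each block, and moves overflow to a better block. This suggests a question. Is the order of the bins enough for an EPTAS, and if so, what is gained by having sizes common to all bins?

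Without any order, GAP is APX-hard even if profits do not depend on the bin [2]. Its approximation ratio has been raised from $1/2$ [21, 2] to about $1-1/e$ [19, 9] and slightly beyond [7]. A PTAS is known for a constant number of bins (see [10]). Kellerer, Leung and Li [17] gave one for equal bins with hierarchical access rights and profits equal to sizes. For ordered bins in general we know of no earlier guarantee beyond those for GAP. We answer both parts of the question.

**Theorem 1.1** *GAP with ordered bins has a deterministic EPTAS with running time $2^{O(\epsilon^{-2}\log^3(1/\epsilon))}+\mathrm{poly}(|I|)$.*

If the best bin has $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ copies, the time drops to $\mathrm{poly}(|I|,1/\epsilon)$ (Theorem 2.1). The square is needed in both results.

**Theorem 1.2** *Fix $\eta\in(0,1)$. Consider instances with ordered bins in which all profits are 1, all sizes and capacities are integers, the sizes of an item in any two bins differ by at most 3, and the first $\lceil\epsilon^{-2+\eta}\rceil$ bins are identical.*

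*(a) Under ETH, no algorithm finds a $(1-\epsilon)$-approximation for these instances in time $|I|^{O(\epsilon^{-2+\eta})}$. In particular, time $2^{O(\epsilon^{-2+\eta})}\mathrm{poly}(|I|)$ is impossible.*

*(b) Unless P = NP, no algorithm does so in time $\mathrm{poly}(|I|,1/\epsilon)$.*

**Techniques.** We replace the bins by blocks of identical bins whose lengths grow geometrically, as Fairstein et al. [6] did for submodular MKP. Long blocks can be filled from a linear program. There are $O(\epsilon^{-1}\log(1/\epsilon))$ short blocks. For each of them we guess $O(\epsilon^{-1}\log(1/\epsilon))$ rounded sizes with their multiplicities. The items themselves are chosen by one matching, in the manner of Shmoys and Tardos [21]. Each short block is then an MKP instance, which we pass to Jansen's scheme. Candidate sets, guessed rounded sizes and a single volume bound for low-profit items are ideas from [13]. We adapt them to blocks that share neither sizes nor profits.

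The lower bound shows that the two factors, about $1/\epsilon$ blocks and about $1/\epsilon$ sizes per block, really multiply. We encode a formula with $N$ clauses by numbers of magnitude $N^{1/2+o(1)}$. Each gadget has an address of two coordinates. The first is a bin type, enforced by a small surcharge on foreign items. The second is a size taken from a Behrend set [1]. Sets without averages have been used before in packing and scheduling reductions [14, 3], and our Boolean gadgets follow those for graph balancing [5].

**Organization of the paper.** Section 2 develops the blocks and the rounding, which settle the case of many copies of the best bin. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 extends the algorithm to partially ordered bins.

## 2 Instances with Many Copies of the Best Bin

In Sections 2 and 3 we scale the capacities of $I$ to 1. We also set $p_{ij}=0$ whenever $s_{ij}>1$, which preserves the order. Let $q=\lceil10/\epsilon\rceil$ and $\delta=1/q$. The algorithm of this section has three steps.

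1. Replace the bins by blocks of identical bins.
2. Solve the configuration LP approximately, and assign items to blocks by a matching.
3. Pack each block with a bin packing algorithm, and keep the most profitable bins.

### 2.1 Building the blocks

Put $a_1=1$, and define
$$m_\ell=\lceil\delta a_\ell\rceil,\qquad a_{\ell+1}=a_\ell+m_\ell,\qquad e_\ell=a_{\ell+1}-1=a_\ell+\lfloor\delta(a_\ell-1)\rfloor .$$
Block $B_\ell$ consists of the $m_\ell$ bins $a_\ell,\dots,e_\ell$. The instance $I'$ keeps only the blocks with $e_\ell\le m$ and replaces every bin of $B_\ell$ by a copy of bin $e_\ell$. Each packing for $I'$ is a packing for $I$ with at least the same profit.

**Lemma 2.1** $OPT(I')\ge(1-\delta)OPT(I)$.

**Proof:** Take an optimal packing for $I$ and cut the bins into consecutive runs of $q$. Delete the least profitable bin of each complete run. This loses at most $\delta\,OPT(I)$.

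Let $j_1<j_2<\cdots$ be the surviving bins. At least $\lfloor\delta(j_r-1)\rfloor$ deleted bins precede $j_r$, so $j_r\ge r+\lfloor\delta(r-1)\rfloor$. If $a_\ell\le r\le e_\ell$, it follows that $e_\ell\le j_r\le m$. Hence $B_\ell$ belongs to $I'$, and the content of bin $j_r$ fits into bin $r$ of $I'$ with no loss of profit. ∎

### 2.2 Rounding the linear program

A *configuration* of bin $j$ is a set $S$ of items that fits into it. The configuration LP of a GAP instance is
$$\max\sum_{j,S}y_{jS}\sum_{i\in S}p_{ij}\quad\text{subject to}\quad\sum_Sy_{jS}\le1\ \ \forall j,\qquad\sum_j\sum_{S\ni i}y_{jS}\le1\ \ \forall i,\qquad y\ge0 .$$
Its optimum is at least the profit of any packing. For every GAP instance, a feasible solution with polynomial support and at least $1-\delta$ times the optimal value can be computed in time polynomial in the input length and $1/\delta$ [9].

For a set $X$ of items and one kind of bin, let $LIN(X)$ be the value of the usual bin packing LP. This is the least total weight on *multisets* of items, each fitting into a bin, that covers every item of $X$ at least once. In particular, $LIN(X)\le1$ implies that $X$ fits into one bin.

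**Lemma 2.2** *Let the bins of a GAP instance be partitioned into groups of identical bins, and let $y$ be an LP solution of value $V$. In polynomial time we can assign disjoint item sets $A_G$ to the groups $G$, with total profit at least $V$, so that:*

*(a) each item of $A_G$ fits by itself into a bin of $G$;*

*(b) after the removal of at most one item, $LIN(A_G)\le|G|$;*

*(c) if $G$ is a single bin that cannot hold two items, then $|A_G|\le1$.*

**Proof:** Let $x_{iG}=\sum_{j\in G}\sum_{S\ni i}y_{jS}$. For each $G$, stack the items with $x_{iG}>0$ by non-increasing size in $G$, giving item $i$ height $x_{iG}$. Cut the stack at the integers into layers $1,2,\dots$, and let $h_{ir}$ be the height of item $i$ inside layer $r$.

Join $i$ to this layer if $h_{ir}>0$, and weight the edge by the profit of $i$ in $G$. The heights form a fractional matching of weight $V$ between the items and the layers of all groups. The graph is bipartite, so we can compute an integral matching of weight at least $V$. Let $A_G$ contain the items matched to layers of $G$. Then (a) holds. In case (c) the stack has at most one layer, which proves (c).

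For (b), let $i_r$ be the item matched to layer $r$ of $G$, if there is one, and remove $i_1$. If $i_{r+1}$ exists, then layer $r$ has height 1 and none of its items is smaller than $i_{r+1}$.

Take a configuration $S$ with $y_{jS}>0$ and $j\in G$. For each $i\in S$, choose a layer $r$ with probability $h_{ir}/x_{iG}$. Replace $i$ by $i_{r+1}$, or delete $i$ if that item does not exist. Every outcome is a multiset that fits into a bin. Divide the weight $y_{jS}$ among the outcomes according to their probabilities. The total weight is at most $|G|$, and each $i_{r+1}$ is covered to the extent $\sum_ih_{ir}=1$. ∎

### 2.3 Packing the long blocks

Let $BP(X)$ be the least number of bins needed for $X$. Hoberg and Rothvoss [11] proved that $BP(X)\le LIN(X)+O(\log(LIN(X)+2))$. The deterministic polynomial time algorithm of Karmarkar and Karp [16] uses $BP(X)+O(\log^2(BP(X)+2))$ bins.

So there is a constant $C$ such that, for a group of $k\ge2$ bins, we can pack the set $A_G$ of Lemma 2.2 into at most $k+C\log^2k$ bins. Fix an integer $M=\Theta(q\log^2q)$, $M\ge2$, with $C\log^2k\le\delta k$ for all $k\ge M$. A block is *long* if it has at least $M$ bins, and *short* otherwise.

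**Lemma 2.3** *If $G$ is a group of at least $M$ identical bins, we can pack at least a $1-\delta$ fraction of the profit of $A_G$ into $G$ in polynomial time.*

**Proof:** Pack $A_G$ into at most $(1+\delta)|G|$ bins and keep the $|G|$ most profitable ones. ∎

Block $B_\ell$ is short exactly when $a_\ell\le q(M-1)$. The short blocks therefore lie among the first $K=2qM$ bins. Since $a_{\ell+1}\ge(1+\delta)a_\ell$, their number is $T=O(q\log q)$.

Suppose that $I$ begins with $K$ identical bins. Then the short blocks together form one group of at least $q(M-1)\ge M$ identical bins. Let each long block be a further group. Lemma 2.1, the approximate LP solution and Lemma 2.3 each cost a factor $1-\delta$, and we have proved the following.

**Theorem 2.1** *There is a constant $C'$ with the following property. If the bins are ordered and the first $\lceil C'\epsilon^{-2}\log^2(1/\epsilon)\rceil$ bins are identical, then a $(1-\epsilon)$-approximation can be computed in time $\mathrm{poly}(|I|,1/\epsilon)$.*

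## 3 General Instances with Ordered Bins

We work with $I'$ and write $OPT'=OPT(I')$. Let $s_i(\ell)$ and $p_i(\ell)$ be the size and profit of item $i$ in block $B_\ell$. The algorithm proceeds as follows.

1. Compute a small set of candidate items for each short block.
2. For each short block, guess a multiset of slot sizes among the sizes of its candidates.
3. Replace each short block by its slots and one pool for items of low profit. Solve the configuration LP and apply Lemma 2.2.
4. Pack the long blocks by Lemma 2.3 and each short block by the EPTAS for MKP. Return the best packing over all guesses.

If $p_{\max}$ is the largest profit in $I'$, then $p_{\max}\le OPT'\le np_{\max}$, and we may assume $p_{\max}>0$. By trying $O(\log n)$ values, we may assume that we know a number $Z$ with $OPT'\le Z\le2OPT'$. Put
$$H=qK,\qquad\theta=Z/H .$$
An item is *heavy* for a short block $B_\ell$ if $p_i(\ell)>\theta$, and *light* otherwise. Any packing places fewer than $H$ items in short blocks for which they are heavy.

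### 3.1 Candidates

For a short block $B_\ell$, divide its heavy items into classes by the profit intervals $(\theta(1+\delta)^k,\theta(1+\delta)^{k+1}]$, $k\ge0$. There are $O(q\log H)$ classes. From each class take the $(q+1)H$ items of smallest size in $B_\ell$, or the whole class if it has fewer items. These are the *candidates* of $B_\ell$. Their number is $H^{O(1)}$.

An optimal packing may use all these candidates in other bins. The next lemma shows that we can afford to take some of them back.

**Lemma 3.1** *There is a packing for $I'$ of profit at least $(1-3\delta)OPT'$ in which every heavy item in a short block is a candidate of that block.*

**Proof:** Fix an optimal packing, and call an item *valuable* if it earns more than $\delta\theta$ in it. There are fewer than $Z/(\delta\theta)=qH$ valuable items. They include all heavy items placed in short blocks.

Process the heavy non-candidates in short blocks one at a time. Let $i$ be such an item in $B_\ell$. Its class contains $(q+1)H$ candidates, none larger than $i$ in $B_\ell$. Fewer than $qH$ of them are valuable, and fewer than $H$ were chosen in earlier steps. Choose a candidate $i'$ of neither kind. Remove $i'$ from its bin if it is packed, and put it in place of $i$, which we discard.

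The packing stays feasible, and its profit falls by at most $\delta p_i(\ell)+\delta\theta$. The total loss is at most $\delta\,OPT'+\delta H\theta\le3\delta\,OPT'$. ∎

### 3.2 Guessing the slots

For multisets of sizes, write $X\preceq Y$ if there is an injection from $X$ to $Y$ that maps each element to one at least as large. Within block $B_\ell$ we identify a set of items with the multiset of their sizes $s_i(\ell)$.

A *sketch* of a short block is a multiset of at most $H$ sizes of its candidates, with at most $q\lceil\log H\rceil$ distinct values. Its elements are called *slots*. A sketch is described by these values and their multiplicities, so a block has $2^{O(q\log^2H)}$ sketches.

Let $S_\ell$ be the set of heavy items in the short block $B_\ell$ in the packing of Lemma 3.1.

**Lemma 3.2** *There are a sketch $R_\ell$ and a subset $S'_\ell\subseteq S_\ell$ such that $S'_\ell\preceq R_\ell\preceq S_\ell$ and $S'_\ell$ has at least a $1-2\delta$ fraction of the profit of $S_\ell$.*

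**Proof:** We use linear grouping [8]. Divide $S_\ell$ by the profit intervals $(2^k\theta,2^{k+1}\theta]$ into at most $\lceil\log H\rceil$ nonempty parts. Consider a part with sizes $\sigma_1\ge\dots\ge\sigma_t$, and let $g=\lceil\delta t\rceil$.

Discard its first $g-1<\delta t$ items. They carry at most a $2\delta$ fraction of the profit of the part. For each $r\ge g$, put item $r$ into $S'_\ell$ and create a slot of size $\sigma_{g\lfloor r/g\rfloor}$. These slots have at most $t/g\le q$ distinct sizes. The inequalities
$$\sigma_r\le\sigma_{g\lfloor r/g\rfloor}\le\sigma_{r-g+1}$$
give both injections. ∎

### 3.3 Selecting and packing the items

The algorithm tries every choice of one sketch $R_\ell$ per short block for which all the numbers
$$cap_\ell=m_\ell-\sum_{\sigma\in R_\ell}\sigma$$
are nonnegative. For each choice it builds a GAP instance $I''$. The long blocks stay as they are. A short block $B_\ell$ is replaced by the following bins, in all of which item $i$ has profit $p_i(\ell)$.

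- For each slot $\sigma\in R_\ell$ there is a bin of capacity 1. Item $i$ has size 1 in it if $s_i(\ell)\le\sigma$, and size 2 otherwise.
- If $cap_\ell>0$, there is a *pool* of capacity $cap_\ell$. A light item has size $s_i(\ell)$ in the pool. Heavy items do not fit into it.

We solve the configuration LP of $I''$ within a factor $1-\delta$ and apply Lemma 2.2. Each long block, each slot and each pool is one group. The long blocks are packed by Lemma 2.3.

For a short block $B_\ell$, let $A_\ell$ be the set of items assigned to its slots and its pool. These items and the $m_\ell$ identical bins of $B_\ell$ form an instance of MKP. We solve it within a factor $1-\delta$ in time $2^{O(q\log^4q)}+\mathrm{poly}(|I|)$ by [13, Theorem 1.1]. The assigned sets are disjoint, so every choice of sketches leads to a feasible packing.

**Lemma 3.3** *For the sketches of Lemma 3.2, this packing has profit at least $(1-9\delta)OPT'$.*

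**Proof:** Start from the packing of Lemma 3.1. Since $R_\ell\preceq S_\ell$, we have $cap_\ell\ge0$, and the light items in $B_\ell$ have total size at most $cap_\ell$. They therefore fit into the pool. Since $S'_\ell\preceq R_\ell$, the items of $S'_\ell$ fit into the slots. Thus
$$OPT(I'')\ge(1-2\delta)(1-3\delta)OPT',$$
and the sets from Lemma 2.2 have total profit at least $(1-6\delta)OPT'$.

We claim that $A_\ell$ fits into $B_\ell$ after the removal of at most $m_\ell$ light items. Each slot receives at most one item, which is no larger than the slot. As $R_\ell\preceq S_\ell$, these items can be packed into $B_\ell$. They leave free space of total size at least $cap_\ell$.

By Lemma 2.2(b), all but at most one of the pool items have total size at most $cap_\ell$. Lay the free spaces of the $m_\ell$ bins end to end, and place these items consecutively along them. At most $m_\ell-1$ items cross a boundary between bins. Removing them proves the claim.

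Over all short blocks, the removed items have profit at most $K\theta=\delta Z\le2\delta\,OPT'$. The final packing step costs a factor $1-\delta$ in every block. The result is at least $(1-\delta)(1-8\delta)OPT'$. ∎

Together with Lemma 2.1, this gives profit at least $(1-10\delta)OPT(I)\ge(1-\epsilon)OPT(I)$. The number of choices of sketches is
$$2^{O(Tq\log^2H)}=2^{O(q^2\log^3q)},\tag{1}$$
and each choice takes time $2^{O(q\log^4q)}\mathrm{poly}(|I|,H)$. The total time is $2^{O(q^2\log^3q)}\mathrm{poly}(|I|)$. The inequality $xy\le x^2+y^2$ turns this product into a sum, which proves Theorem 1.1.

## 4 Instances that Require a Quadratic Exponent

The reduction has three steps.

1. Transform a formula into one with a constant gap and three occurrences per variable.
2. Give each variable, clause and occurrence a type and a position, both from a range of size $N^{1/2+o(1)}$, where $N$ is the number of clauses.
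3. Choose the sizes so that a bin can be filled exactly only by the items of one satisfied gadget.

### 4.1 The formula

By the sparsification lemma [12], ETH implies that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$.

**Lemma 4.1** *There are a rational constant $\rho\in(0,1)$ and a polynomial time reduction that maps a 3-CNF formula $\psi$ with $\nu$ clauses to a formula $\varphi$ with $N\le\nu\log^{O(1)}\nu$ clauses such that:*

- *every clause has two or three literals;*
- *every variable occurs exactly three times, and with both signs;*
- *if $\psi$ is satisfiable, so is $\varphi$; otherwise every assignment violates at least $\rho N$ clauses of $\varphi$.*

**Proof:** Dinur's PCP theorem of quasi-linear length [4], with the degree reduction of [20], gives such a reduction to formulas with three literals per clause and at most $\Delta=O(1)$ occurrences per variable.

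Replace the $d$ occurrences of each variable by new variables $x_1,\dots,x_d$, and add the clauses $\neg x_k\vee x_{k+1}$, with indices modulo $d$. This multiplies the number of clauses by four and preserves satisfiability. An assignment that violates $t$ clauses of the new formula is non-constant on at most $t$ cycles. It therefore yields an assignment that violates at most $(\Delta+1)t$ clauses of the old formula. ∎

Let $(V,E)$ be the incidence multigraph of $\varphi$. Its vertices are the variables and clauses, and its edges are the occurrences. All degrees are 2 or 3, and $|V|\le2N$, $|E|\le3N$. Put $g=\lceil\sqrt{2N}\rceil$.

### 4.2 Positions and types

**Lemma 4.2** *In polynomial time we can compute an integer $Q$ with $10g<Q\le g\,2^{O(\sqrt{\log g})}$ and a map $\pi:V\to\{0,\dots,Q-1\}$ such that:*

*(a) each value is taken by at most $g$ vertices;*

*(b) each unordered pair of values, equal or not, appears at the ends of at most three edges;*

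*(c) if $d\in\{2,3\}$ and values $z_0,\dots,z_d$ of $\pi$ satisfy $z_1+\dots+z_d=dz_0$, then they are all equal.*

**Proof:** We first build $k=10g+1$ values by Behrend's method [1]. Let $t=\lceil\sqrt{\log k}\rceil+2$ and $h=\lceil(tk)^{1/(t-2)}\rceil$. The vectors in $\{0,\dots,h-1\}^t$ have at most $th^2$ different Euclidean norms. So at least $h^{t-2}/t\ge k$ of them have the same norm.

Read $k$ such vectors as numbers in base $3h$, and put $Q=(3h)^t=k\,2^{O(\sqrt{\log k})}$. Sums of at most three of these numbers have no carries. An equation as in (c) thus holds for the vectors, and strict convexity of the norm forces them to be equal.

We assign the values greedily, as for harmonious colourings [18]. When we reach a vertex $v$, we exclude the values already used $g$ times. There are at most $g$ of these. For each processed neighbour $u$, we also exclude every $z$ for which $\{z,\pi(u)\}$ already appears on an edge. This excludes at most $3g$ values per neighbour. At most $10g$ values are excluded in all, so one remains for $v$.

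Property (a) holds by construction. All edges with a given pair of values are completed in the same step, which gives (b). ∎

The *gadgets* are the vertices, the edges, and $N$ dummies. A *link* is an incident pair $\lambda=(v,e)$. It belongs to the two gadgets $v$ and $e$. Dummies have no links.

The links form a bipartite graph of maximum degree 3 on $V\cup E$. By König's edge colouring theorem, we can give each link a *role* $r(\lambda)\in\{1,2,3\}$ so that the links of each gadget have distinct roles.

We call $\pi(v)$ the *position* of $v$. A link $(v,e)$ has position $\pi(v)$, and an edge has the position of its variable. We denote all positions by $\pi$. The *shape* of a non-dummy gadget $\gamma$ records whether it is a vertex or an edge, together with the set
$$\{(r(\lambda),\ \pi(\lambda)-\pi(\gamma)):\lambda\text{ is a link of }\gamma\}.$$

Vertices have at most 4 shapes, and at most $g$ vertices share a position. Edges have at most $12Q$ shapes. The shape and position of an edge determine the pair of values at its ends, so at most three edges share both.

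We can therefore divide the non-dummy gadgets into at most $4g+36Q$ *types*, so that **gadgets of one type have the same shape and distinct positions**. The dummies form one more type. Number the types $1,2,\dots$, starting with the dummies. There are at most $W=37Q$ types. Let $J_\tau$ be the set of roles of the links of a gadget of type $\tau$.

### 4.3 The packing instance

Each gadget $\gamma$ has one item, its *anchor*. Each link has two items, a *token* and a *blank*, which belong to both gadgets of the link. All profits are 1. There are $n\le6N+12N=18N$ items.

Let $L=10^4$. Define the *base capacity* of type $\tau$, the *base size* of both items of a link $\lambda$, and the base size of the anchor of a gadget $\gamma$ of type $\tau$ by
$$\begin{aligned}
D_\tau&=L(9W-\tau)+1+\sum_{r\in J_\tau}10^r,\\
b(\lambda)&=L(W+\pi(\lambda))+10^{r(\lambda)},\\
b(\gamma)&=D_\tau-\sum_{\lambda\text{ link of }\gamma}b(\lambda).
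\end{aligned}$$
Then $8LW<D_\tau<9LW$, all base sizes lie in $[LW,9LW)$, and $b(\gamma)\equiv1\pmod L$.

The *surcharge* $\omega(i,\tau)$ is 3 if item $i$ belongs to no gadget of type $\tau$. Otherwise $i$ belongs to exactly one gadget $\gamma$ of that type. In this case the surcharge is 0 for an anchor or a blank. For a token it is given by the table.

| Gadget $\gamma$ | Surcharges of its tokens |
|---|---|
| edge, or clause with two literals | 2, 2 |
| clause with three literals | 1, 1, 1 |
| variable | 1, 1 for the two occurrences of equal sign, and 2 for the third |

For each gadget of type $\tau$ we create one bin of type $\tau$. It has capacity $3D_\tau+2$, and item $i$ has size $3b(i)+\omega(i,\tau)$ in it. Bins of one type are identical, and the sizes of an item differ by at most 3.

**Lemma 4.3** *Listed by increasing type, the bins are ordered.*

**Proof:** Let $c$ and $c'$ be the capacities of types $\tau$ and $\tau+1$, and let $b$ be the base size of an item. We have $c-c'\ge3(L-1110)\ge27$ and $c'\le27LW\le27b$. Hence $c'\le b(c-c')$, which is equivalent to $(3b+3)/c\le3b/c'$. ∎

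The items in a feasible bin of type $\tau$ have total base size at most $D_\tau$. We call the bin *exact* if equality holds. The surcharges in an exact bin sum to at most 2. An exact bin *serves* a gadget $\gamma$ of its type if it consists of the anchor of $\gamma$ and one item from each link of $\gamma$.

**Lemma 4.4** *Every exact bin serves a gadget.*

**Proof:** Let the bin have type $\tau$. It contains no item of surcharge 3, so all its items belong to gadgets of type $\tau$.

The bin holds at most eight items. Compare the last four decimal digits of their total base size with those of $D_\tau$. No carries occur in these digits. So the bin contains exactly one anchor, exactly one link item of each role in $J_\tau$, and nothing else. If $J_\tau$ is empty, we are done.

Otherwise, let the anchor belong to $\gamma_0$, and let the item of role $r$ belong to the gadget $\gamma_r$ of type $\tau$. By exactness, the positions of the link items have the same sum as the positions of the links of $\gamma_0$. All these gadgets have the same shape, so
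$$\sum_{r\in J_\tau}\pi(\gamma_r)=|J_\tau|\,\pi(\gamma_0).$$
By Lemma 4.2(c), all these positions are equal. Positions are distinct within a type, so $\gamma_r=\gamma_0$ for every $r$. ∎

**Lemma 4.5** *If $\varphi$ is satisfiable, all items can be packed. If some packing omits $u$ items, then some assignment violates at most $27LWu$ clauses.*

**Proof:** Take a satisfying assignment, and put each anchor into the bin created for its gadget. Distribute the four link items of an edge $e$ between a variable $x$ and a clause $\kappa$ as follows.

| Occurrence | $x$ receives | $e$ receives | $\kappa$ receives |
|---|---|---|---|
| true | token of $(x,e)$ | blank of $(x,e)$, token of $(\kappa,e)$ | blank of $(\kappa,e)$ |
| false | blank of $(x,e)$ | token of $(x,e)$, blank of $(\kappa,e)$ | token of $(\kappa,e)$ |

Each bin receives exactly its base capacity. An edge holds one token, a variable holds the tokens of one sign, and a clause misses at least one of its tokens. So the surcharges in each bin sum to at most 2, and the packing is feasible.

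Now take a packing that omits $u$ items. Each link has two items and two gadgets, so the total base size of all items equals the total base capacity of all bins. The unused base capacity is therefore at most $9LWu$. By integrality, at most $9LWu$ bins are not exact.

Different exact bins contain different anchors and so serve different gadgets. There are as many gadgets as bins. Hence at most $9LWu$ gadgets are not served.

A served variable cannot hold tokens of opposite signs, since $1+2>2$. Set it so that all occurrences whose tokens it holds are true. Set the other variables arbitrarily.

Consider a clause $\kappa$ that is served together with all its edges and variables. It cannot hold all its tokens, so it holds the blank of some link $(\kappa,e)$. Let $x$ be the variable of $e$. Then $e$ holds the token of $(\kappa,e)$, and therefore the blank of $(x,e)$. So $x$ holds the token of $(x,e)$, and $\kappa$ is satisfied.

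Each unserved gadget affects at most three clauses, which gives the bound. ∎

**Proof of Theorem 1.2:** Put $\epsilon=\rho/(500LW)$. If $\psi$ is satisfiable, the optimum is $n$. Otherwise every packing omits at least
$$\frac{\rho N}{27LW}\ge\frac{\rho n}{486LW}>\epsilon n$$
items. A $(1-\epsilon)$-approximation therefore decides whether $\psi$ is satisfiable.

We have $1/\epsilon=O(Q)\le\sqrt N\,2^{O(\sqrt{\log N})}$. We may assume that $N$ exceeds any given constant, and then $\epsilon^{-2+\eta}\le N^{1-\eta/3}$. The first $N$ bins, those of the dummies, are identical. So the instance has all the properties listed in the theorem.

Both $|I|$ and $1/\epsilon$ are polynomial in $N$, which proves (b). An algorithm as in (a) would take time $2^{O(N^{1-\eta/3}\log N)}=2^{o(\nu)}$, contradicting ETH. ∎

## 5 Remark

In an arbitrary GAP instance, say that one bin dominates another if every item has no larger relative size and no smaller profit in it. Let $w$ be the largest number of pairwise incomparable bins. By Dilworth's theorem, the bins can be split in polynomial time into $w$ ordered chains.

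Apply Lemma 2.1 to each chain. This multiplies the bounds $T$ and $K$ by $w$, and Section 3 makes no further use of the order. The left side of (1) then shows that every GAP instance can be approximated within $1-\epsilon$ in time
$$2^{O(w\,\epsilon^{-2}\log^3(w/\epsilon))}+\mathrm{poly}(|I|).$$
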